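# Online Caching with Committed Routing: Tight Regret under Unknown Link Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless caching networks, a request often has to be routed before the quality of the links is known. We determine the minimax regret of this problem, up to absolute constants, for every bipartite network of $J$ caches with equal capacity $C$. We assume coded files, a library of at least $2JC$ files, one request per slot, and adversarial link utilities in $[0,w]$ that are revealed after routing. If the predictions of requests and utilities are wrong in at most $L$ slots, the minimax regret is $\Theta(w\min\{L,\sqrt{KL}\})$. Here $K$ is the logarithm of the largest number of routing tables admitted by one whole-file placement, plus an explicit placement term. For $I$ users of degree $d\ge2$, we have $K=\Theta(C(Id+J\log d))$, and the lower bound holds even if every request is predicted correctly. Consequently, no policy meets the user-independent bound that Mhaisen, Iosifidis and Leith state for unknown utilities, already with two caches and 97 users. Our matching policy can have exponential size. A second policy solves only polynomial-size convex programs and charges the dependence on the users to link errors alone. For maximum user degree $d$ and $L\ge K$, it is within a factor $O(\sqrt{\log 2d})$ of optimal.

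## 1 Introduction

### 1.1 Motivation and Background

A bipartite caching network decides which files each cache stores and which reachable cache serves each request [2]. If link utilities are known at routing time, the second decision is easy, because the request can use the best available links. In this setting, Paschos et al. [3], [4] obtain regret $O(w\sqrt{dJCT})$ over $T$ slots, for $J$ caches of capacity $C$, user degrees at most $d$ and utilities at most $w$. The number of users does not appear. Lower bounds for networks with fixed, known utilities were proved in [5], and a lower bound for one cache with predictions in [6].

Mhaisen, Iosifidis and Leith [1] proposed using recommendations as predictions of the next request. Their Theorem 1 states that optimistic Follow-the-Regularized-Leader (FTRL) achieves

$$R_T\le 2\sqrt{1+JC}\,\Big(\sum_{t=1}^T\|c_t-\tilde c_t\|_2^2\Big)^{1/2},\tag{1}$$

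where $c_t$ is the utility gradient and $\tilde c_t$ its prediction. They also state that (1) persists when the link utilities vary and are unknown at decision time, in which case channel measurements can predict them. This extension is the natural model for volatile wireless links. We call it *committed routing*.

Routing must now be learned as well. Such a cost has been observed in a stochastic bandit model of adapter serving [7], but we know of no lower bound for it in caching networks. This paper therefore asks: *what is the best possible regret under committed routing, and which property of the network determines it?*

### 1.2 Methodology and Contributions

A file with $k$ replicas within reach of a user poses a $k$-expert problem, and it does so separately for each user. Summing $\log_2 k$ over files and users, and maximizing over whole-file placements, gives a quantity $H$ that we call the *routing entropy*. A shattering argument in the style of [10] turns $H$ into a lower bound.

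The converse is harder, for three reasons. A coded solution need not be a mixture of whole-file solutions. A user who sees only one replica contributes nothing to $H$, so it must cost nothing in the analysis. Finally, the library size must not appear in the bound. We write every coded benchmark as the average of a random *signed* routing, which makes choices only where replicas meet. We then split this random object into connected pieces and run optimistic FTRL over the pieces.

Several ingredients are borrowed. Optimistic updates are from [11], and we tune them as in scale-free learning [12]. The shifted entropy is used in [13]. Entropic caching policies appear in [8], and logarithmic dependence on the sparsity of gains in [9]. Replacing a fractional point by a random discrete one is Maurey's method [14]. We count connected sets by the Kotecký–Preiss argument [15], and our second policy uses a dilated entropy as in [16].

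For equal capacities, coded files and $N\ge2JC$ files, our contributions are the following.

- **A lower bound for every network** (Theorem 1). With $L$ mispredicted slots, the regret is $\Omega(w\min\{L,\sqrt{KL}\})$, where $K$ is $H$ plus a placement term. This rules out (1) under committed routing.
- **A matching upper bound** (Theorem 2 and Corollary 1). It is independent of the library size, but its policy is not computationally efficient.
- **A polynomial-size policy that separates the two kinds of error** (Theorem 3). Only link errors are multiplied by a factor that grows with the number of users.

**Paper Organization.** Sec. 2 gives the model, Sec. 3 the lower bound, and Secs. 4 and 5 the two policies. Sec. 6 compares two networks with equal degrees but different regret. Sec. 7 concludes.

## 2 System Model and Problem Statement

### 2.1 Model Preliminaries

**Notation.** We write $c_{1:t}=c_1+\dots+c_t$ and $\operatorname{lg}k=\log_2\max\{1,k\}$.

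**Network.** There are $J$ caches of integer capacity $C\ge1$, $I$ users, and $N\ge2JC$ unit-size files. User $i$ reaches a nonempty set $S_i$ of $d_i$ caches, and every cache is reached by some user. Let $d=\max_i d_i$ and $\bar d_j=\max\{d_i:j\in S_i\}$.

**Caching and routing.** As in [1], $y_{nj}$ is the portion of file $n$ stored at cache $j$, and $z_{nij}$ is the portion that cache $j\in S_i$ sends when user $i$ requests it. The placements form the set $\mathcal Y=\{y\in[0,1]^{N\times J}:\sum_ny_{nj}\le C\ \forall j\}$. The joint decisions form

$$\mathcal X=\Big\{(y,z):\ y\in\mathcal Y,\ \ 0\le z_{nij}\le y_{nj},\ \ \sum_{j\in S_i}z_{nij}\le1\Big\}.$$

We write $z_{ni}=(z_{nij})_{j\in S_i}$, and similarly for other arrays.

**Requests and predictions.** Slot $t$ proceeds as follows.

1. The policy receives a predicted request $(\tilde n_t,\tilde i_t)$ and predicted utilities $\tilde w^t_{nij}\in[0,w]$.
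2. It chooses $(y_t,z_t)\in\mathcal X$.
3. The request $(n_t,i_t)$ and its utilities $w^t_{n_ti_tj}\in[0,w]$, $j\in S_{i_t}$, are revealed.

Since $z_t$ is a complete routing table, the route may depend on the request, but not on the actual utilities. Let $c_t$ equal $w^t$ on the block $(n_t,i_t)$ and zero elsewhere. Define $\tilde c_t$ in the same way from the predictions. The policy earns $\langle c_t,z_t\rangle$.

The *link error* is $e_t=\|w^t_{n_ti_t}-\tilde w^t_{n_ti_t}\|_\infty$. A slot is *mispredicted* if its predicted request is wrong or $e_t>0$. Let $L_t$ count the mispredicted slots up to $t$.

### 2.2 Problem Statement

**Benchmark.** The regret is

$$R_T=\max_{(y,z)\in\mathcal X}\langle c_{1:T},z\rangle-\sum_{t=1}^T\langle c_t,z_t\rangle .$$

For $1\le L\le T$, let $R^\star(L)$ be the infimum over randomized policies of the worst expected regret on fixed sequences with $L_T\le L$. The policy may know $L$ and $T$.

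**Network parameters.** A *whole-file placement* gives each file $n$ a set $A_n$ of caches, with each cache in at most $C$ of these sets. Define

$$H=\max_{(A_n)}\sum_{n,i}\operatorname{lg}|A_n\cap S_i|,\qquad B=C\sum_j\log_2(2\bar d_j),\qquad K=H+B.$$

Thus $2^H$ is the largest number of ways, under one placement, to choose a replica for every file–user pair that has one.

For $k\ge1$, let $W_k$ be the sum of $d_i$ over the users with $2^k\le d_i<2^{k+1}$. Then $W=\sum_kW_k$ counts the links of users who reach at least two caches.

**Lemma 1.** *We have $\frac C8\max_kW_k\le H\le CW$ and $H\ge C\,|\{i:d_i\ge2\}|$.*

*Proof.* The upper bound follows from $\sum_n|A_n\cap S_i|\le Cd_i$. Storing the same $C$ files everywhere gives the last bound.

For the first bound, fix $k$ with $W_k>0$ and take $M=2^{k-1}$ disjoint blocks of $C$ files. Each cache stores an independent, uniformly random block. A binomial variable with integer mean reaches that mean with probability at least $1/2$ [17]. Hence a user with $d_i\ge2M$ sees each block at least twice with probability at least $1/2$. If also $d_i<4M$, its expected contribution is at least $CM/2\ge Cd_i/8$. ∎

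In particular, if all users have degree $d\ge2$, then $K=\Theta(C(Id+J\log d))$.

## 3 Lower Bound for Committed Routing

Put $\phi(m)=\min\{L,\sqrt{mL}\}$, and note that $\phi(m/a)\ge\phi(m)/\sqrt a$ for $a\ge1$.

> **Theorem 1.** In every network of Sec. 2,
> $$R^\star(L)\ge\frac{w}{120}\min\{L,\sqrt{KL}\}.$$
> If all requests must be predicted correctly, the same bound holds with $K-JC$ in place of $K$.

We use three random constructions, each with a set of $m$ *tests*. Each of the first $L$ slots independently draws a uniform test and a uniform sign $\sigma\in\{\pm1\}$. Any remaining slots have zero utility and correct predictions. Let $Z_b$ be the sum of the signs drawn with test $b$.

**Lemma 2.** $\sum_b\mathbb E|Z_b|\ge\phi(m)/2$.

*Proof.* With $x=L/m$, we have $\mathbb EZ_b^2=x$ and $\mathbb EZ_b^4\le x+3x^2$. Hölder's inequality gives

$$\mathbb E|Z_b|\ge\frac{(\mathbb EZ_b^2)^{3/2}}{(\mathbb EZ_b^4)^{1/2}}\ge\frac{x}{\sqrt{1+3x}}\ge\tfrac12\min\{x,\sqrt x\}.\qquad∎$$

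*Proof of Theorem 1.* Assign each cache $j$ to a user $i(j)$ that reaches it and has degree $\bar d_j$. Let $g_i$ be the number of caches assigned to $i$. A construction with no tests is omitted.

**(a) Learning the routes.** Take a placement attaining $H$. For each pair $(n,i)$ with $k=|A_n\cap S_i|\ge2$, put $p=\lfloor\log_2k\rfloor$. Label $2^p$ of these $k$ caches bijectively by $\{\pm1\}^p$. The tests are the triples $(n,i,h)$ with $1\le h\le p$, so their number is $m_a\ge H/2$.

In a slot with test $(n,i,h)$, user $i$ requests $n$. Links to labelled caches whose $h$-th sign equals $\sigma$ have utility $w$, and all other links have utility zero. The request is predicted correctly, and all predicted utilities are $w/2$.

Given the past and the test, each link has expected utility at most $w/2$. Every policy therefore earns at most $wL/2$ in expectation. The benchmark uses the placement $(A_n)$ and routes $(n,i)$ to the cache labelled $(\operatorname{sign}Z_{n,i,h})_h$, breaking ties arbitrarily. It earns $\frac w2(L+\sum_b|Z_b|)$. Hence

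$$\mathbb ER_T\ge\tfrac w4\,\phi(m_a).\tag{2}$$

**(b) Learning where to store a file.** For each user with $g_i\ge2$, put $p=\lfloor\log_2g_i\rfloor$ and label $2^p$ of its assigned caches by $\{\pm1\}^p$. Give this user $\lfloor2^pC/4\rfloor+1$ private files. The tests are $(n,i,h)$, for its private files $n$ and $1\le h\le p$. Their total number is

$$m_b\ge\frac C{16}\sum_{i:\,g_i\ge2}g_i\log_2g_i .$$

Slots and predictions are generated as in (a), so every policy again earns at most $wL/2$ in expectation.

The benchmark places the files one at a time. The *target* of file $n$ is the cache labelled $(\operatorname{sign}Z_{n,i,h})_h$, with ties broken by fair coins. The file is stored at its target if there is room, and otherwise at any labelled cache of user $i$ with room. It is routed from there.

At each step, at most a quarter of that user's labelled caches are full. Conditioned on the tests and on all $|Z_b|$, the targets are independent and uniform. Thus the target has room with probability at least $3/4$. In that event, the file earns $\frac w2\sum_h|Z_{n,i,h}|$ more than $w/2$ per request. Otherwise it earns at most this amount less. Therefore

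$$\mathbb ER_T\ge\tfrac w4\sum_b\mathbb E|Z_b|\ge\tfrac w8\,\phi(m_b).$$

**(c) Learning which files to store.** Give each cache $j$ its own $C$ pairs of files. These files have utility $w$ on the link $(i(j),j)$ and zero elsewhere. The utilities are fixed and correctly predicted, and the predicted request is constant.

The $m_c=JC$ tests are the pairs. The sign selects which member of the pair user $i(j)$ requests. The request is thus uniform over $2JC$ files, so the capacities limit the expected utility to $w/2$ per slot. Storing the more frequent member of each pair gives $\mathbb ER_T\ge\frac w4\phi(m_c)$.

**Combining the constructions.** We have $B=JC+C\sum_ig_i\log_2d_i$.

- Users with $g_i\ge\sqrt{d_i}$ satisfy $\log_2d_i\le2\log_2g_i$. They contribute at most $32m_b$ to the second term.
- By Lemma 1, the other users contribute at most
$$C\sum_i\sqrt{d_i}\log_2d_i\le C\sum_{k\ge1}(k+1)2^{-k/2}W_k\le11\,C\max_kW_k\le88H .$$

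Hence $K-JC\le178m_a+32m_b$ and $K\le211\max\{m_a,m_b,m_c\}$. Since $8\sqrt{211}<120$, the best of the three constructions proves the first claim. Constructions (a) and (b) predict all requests correctly and prove the second. In each case, some realization is at least as bad for the given policy as the average. ∎

**Discussion.** If every cache serves a user of degree at least two, then $K-JC\ge K/2$. Perfect recommendations then cannot improve the order of the lower bound.

To compare with (1), take two caches and $I$ users connected to both. Storing the same $C$ files in both caches gives $m_a=IC$. Every slot of construction (a) has $\|c_t-\tilde c_t\|_2^2=w^2/2$. For $T=L\ge IC$, inequality (2) becomes

$$\mathbb ER_T\ge\sqrt{IC/8}\,\Big(\sum_t\|c_t-\tilde c_t\|_2^2\Big)^{1/2}.$$

This exceeds (1) for every $C$ once $I\ge97$, and the ratio grows as $\sqrt I$.

The discrepancy comes from the diameter estimate in [1], which sets to zero the routing variables of all requests except the current one. That changes the comparator from slot to slot, whereas the FTRL analysis needs a fixed comparator. In our example, the squared diameter of $\mathcal X$ is at least $2IC$. The example does not contradict (1) for utilities known before routing.

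## 4 Optimal Caching and Routing in Every Network

Call two distinct caches *adjacent*, written $j\sim j'$, if they share a user. An *atom* $a$ consists of a nonempty connected set $\Gamma$ of caches and, for each user $i$, a vector $v_{ai}\in\{0,\pm1\}^{S_i}$ supported on $\Gamma\cap S_i$. Let $k_i=|\Gamma\cap S_i|$. When $k_i\le1$, we require $v_{ai}$ to be the indicator of $\Gamma\cap S_i$. An atom thus makes a routing choice only where two of its caches meet.

For $k\ge2$, let $p_k$ be the law of $k$ independent entries, each equal to $+1$ and to $-1$ with probability $1/(2k)$, and zero otherwise. The weight of an atom is

$$\pi_a=\prod_{j\in\Gamma}\tau_je^{-\beta_j}\prod_{i:\,k_i\ge2}p_{k_i}(v_{ai}),\qquad \tau_j=\frac1{\bar d_j^{\,2}},\qquad \beta_j=\sum_{i:\,j\in S_i,\ d_i\ge2}\frac1{d_i}.$$

Here $p_{k_i}$ is applied to the entries in $\Gamma\cap S_i$.

We lift $\mathcal X$ by a variable $\mu_{na}\in[0,1]$ for every file and atom:

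$$\mathcal M=\Big\{(y,z,\mu):\ (y,z)\in\mathcal X,\ \ z_{ni}=\sum_a\mu_{na}v_{ai},\ \ \sum_a\mu_{na}\|v_{ai}\|_1^2\le13\ \ \forall n,i\Big\}.$$

This is a nonempty polytope. Although atoms are signed, every point of $\mathcal M$ gives a feasible decision. The regularizer is the shifted entropy

$$\psi(\mu)=\sum_{n,a}\Big[(\mu_{na}+\pi_a)\ln\Big(1+\frac{\mu_{na}}{\pi_a}\Big)-\mu_{na}\Big].\tag{3}$$

Finally, let $\varepsilon_t=\sum_{n,i}\|(c_t-\tilde c_t)_{ni}\|_\infty$ and $s_t=(\varepsilon_1^2+\dots+\varepsilon_t^2)^{1/2}$, with $s_0=0$.

> **Algorithm 1 (Lifted optimistic caching).** In slot $t$:
> 1. Set $\lambda_t=s_{t-1}/\sqrt K$.
> 2. Choose $(y_t,z_t,\mu_t)\in\mathcal M$ maximizing $\langle c_{1:t-1}+\tilde c_t,z\rangle-\lambda_t\psi(\mu)$.
> 3. Play $(y_t,z_t)$ and observe $c_t$.

> **Theorem 2.** In every network of Sec. 2, and for every sequence, Algorithm 1 satisfies
> $$R_T\le50\sqrt K\,\Big(\sum_{t=1}^T\varepsilon_t^2\Big)^{1/2}.$$

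We first collect three standard facts. Write $D_\psi$ for the Bregman divergence of $\psi$.

**Lemma 3.**

*(i) For $\mu,\mu'\ge0$ and any positive shifts in (3),*
$$0\le\psi(\mu)\le\sum_{n,a}\mu_{na}\ln\Big(1+\frac{\mu_{na}}{\pi_a}\Big),\qquad D_\psi(\mu',\mu)\ge\frac12\sum_{n,a}\frac{(\mu'_{na}-\mu_{na})^2}{\mu_{na}+\mu'_{na}+\pi_a}.$$

*(ii) Let $P$ be concave and $\lambda\ge0$. If $u$ maximizes $P-\lambda\psi$ on a convex set, then every $u'$ in that set satisfies*
$$(P-\lambda\psi)(u')\le(P-\lambda\psi)(u)-\lambda D_\psi(u',u).$$

*(iii) Let $s_t^2=\sum_{t'\le t}\varepsilon_{t'}^2$ for any nonnegative numbers $\varepsilon_t$. If $0\le\xi_t\le a\varepsilon_t$ and $\xi_ts_{t-1}\le b\varepsilon_t^2$ for all $t$, then $\sum_{t\le T}\xi_t\le(a+2b)s_T$.*

*Proof.* Each summand of (3) vanishes at zero together with its derivative, and has second derivative $1/(\mu+\pi)$. Together with $\pi\ln(1+\mu/\pi)\le\mu$, this gives (i).

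For (ii), optimality along the segment from $u$ to $u'$ gives $P(u')-P(u)\le\lambda\langle\nabla\psi(u),u'-u\rangle$.

For (iii), observe that $\xi_t(s_t+s_{t-1})\le\xi_t(2s_{t-1}+\varepsilon_t)\le(a+2b)(s_t^2-s_{t-1}^2)$. Divide by $s_t+s_{t-1}$ and telescope. If this sum is zero, so is $\xi_t$. ∎

The next lemma shows that the atoms near any one user have bounded total weight.

**Lemma 4.** *For every user $i$, $\sum_a\pi_a\|v_{ai}\|_1^2\le2$.*

*Proof.* Put $\omega_j=\tau_je^{-\beta_j}$. Let $Q_j^{(m)}$ be the sum of $\prod_{l\in\Gamma}\omega_l$ over connected sets $\Gamma\ni j$ of size at most $m$. We show by induction that $Q_j^{(m)}\le\tau_j$, starting from $Q_j^{(0)}=0$.

Since $\tau_{j'}\le d_i^{-2}$ for $j'\in S_i$, we have $\sum_{j'\sim j}\tau_{j'}\le\beta_j$. Each component of $\Gamma\setminus\{j\}$ contains a neighbour of $j$. Attach the component to its least such neighbour. Distinct components are attached to distinct neighbours, so

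$$Q_j^{(m)}\le\omega_j\prod_{j'\sim j}\big(1+Q_{j'}^{(m-1)}\big)\le\omega_je^{\beta_j}=\tau_j .$$

For fixed $\Gamma$, the factors $p_{k_i}$ form a probability distribution. Under it, $\|v_{ai}\|_1$ is $0$, $1$ or $\mathrm{Bin}(k_i,1/k_i)$, so its second moment is at most $2$. It vanishes unless $\Gamma$ meets $S_i$. The sum is therefore at most $2\sum_{j\in S_i}\tau_j\le2$. ∎

The main step is the following rounding. It always routes to a lone replica, and uses signs to correct the resulting bias when several replicas are present.

**Lemma 5 (Signed rounding).** *Let $y\in[0,1]^S$ and $0\le z\le y$, with $\sum_jz_j=\min\{1,\sum_jy_j\}$. Let $A$ contain each $j\in S$ independently with probability $y_j$, and put $k=|A|$. There is a random $v\in\{0,\pm1\}^S$, supported on $A$ and equal to its indicator when $k\le1$, such that*

$$\mathbb Ev=z,\qquad\mathbb E\|v\|_1^2\le13,\qquad\mathbb E\Big[\mathbf 1_{k\ge2}\log_2\frac1{p_k(v)}\Big]\le18\,\mathbb E\operatorname{lg}k .$$

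*Proof.* Discard coordinates with $y_j=0$. Put

$$r_j=\frac{z_j}{y_j},\qquad\Pi_j=\prod_{l\ne j}(1-y_l),\qquad\gamma_j=\frac{r_j-\Pi_j}{1-\Pi_j}.$$

If $\Pi_j=1$, then $r_j=1$ and we set $\gamma_j=0$.

We claim that $|\gamma_j|\le1$. Clearly $\gamma_j\le r_j\le1$. Let $u=\sum_{l\ne j}y_l$, so that $\Pi_j\le e^{-u}$. If $\sum_ly_l\le1$, then $r_j=1$. Otherwise $r_j\ge z_j\ge1-u$. In both cases

$$1+r_j\ge1+(1-u)_+\ge2e^{-u}\ge2\Pi_j,$$

where the middle inequality follows from convexity on $[0,1]$ and from $2/e<1$. This gives $\gamma_j\ge-1$.

Moreover, $-\gamma_j\le\min\{1,\Pi_j/(1-\Pi_j)\}\le2\Pi_j$. Hence

$$\sum_jy_j|\gamma_j|\le\sum_jz_j+2\sum_jy_j\Pi_j\le1+2\Pr(k=1)\le3.\tag{4}$$

Mark each $j\in A$ independently with probability $|\gamma_j|$. When $k\ge2$, set $v_j=\operatorname{sign}\gamma_j$ on marked coordinates and $v_j=0$ elsewhere. Then

$$\mathbb Ev_j=y_j\big(\Pi_j+(1-\Pi_j)\gamma_j\big)=z_j .$$

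The number $b$ of marks is a sum of independent Bernoulli variables with $\mathbb Eb\le3$. Thus $\mathbb E\|v\|_1^2\le1+\mathbb Eb^2\le13$.

For $k\ge2$, the inequality $(1-1/k)^k\ge1/4$ gives

$$\log_2\frac1{p_k(v)}\le b\log_2(2k)+2\le(2b+2)\operatorname{lg}k .$$

It remains to show that $\mathbb E[b\operatorname{lg}k]\le8\,\mathbb E\operatorname{lg}k$. The event $k=2$ contributes at most $2\,\mathbb E\operatorname{lg}k$. Put $k_j=|A\setminus\{j\}|$. By independence and (4), the event $k\ge3$ contributes

$$\sum_jy_j|\gamma_j|\,\mathbb E\big[\mathbf 1_{k_j\ge2}\operatorname{lg}(1+k_j)\big]\le\sum_jy_j|\gamma_j|\cdot2\,\mathbb E\operatorname{lg}k_j\le6\,\mathbb E\operatorname{lg}k.\qquad∎$$

**Lemma 6.** *Some optimal benchmark $(y^\star,z^\star)$ has a lift $(y^\star,z^\star,\mu^\star)\in\mathcal M$ with $\psi(\mu^\star)\le20K$.*

*Proof.* Utilities are nonnegative, so we may assume $\sum_jz^\star_{nij}=\min\{1,\sum_{j\in S_i}y^\star_{nj}\}$ for all $n,i$.

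The polytope $\{u\in[0,1]^N:\sum_nu_n\le C\}$ has integral vertices. Each cache $j$ can therefore sample at most $C$ files with marginals $y^\star_{nj}$. Do this independently across caches. The result $(A_n)$ is always a whole-file placement, and each individual set $A_n$ has independent coordinates.

Apply Lemma 5 to every $A_n\cap S_i$, obtaining $v_{ni}$. Split each $A_n$ into connected components. The set $A_n\cap S_i$ is a clique, so it lies in a single component. Each component, together with the restrictions of the vectors $v_{ni}$, is therefore an atom.

Let $\mu^\star_{na}$ be the probability that $a$ is an atom of file $n$. Then

$$\sum_a\mu^\star_{na}v_{ai}=\mathbb Ev_{ni}=z^\star_{ni},\qquad\sum_a\mu^\star_{na}\|v_{ai}\|_1^2=\mathbb E\|v_{ni}\|_1^2\le13,$$

so the lift belongs to $\mathcal M$.

Since $\mu^\star_{na}\le1$ and $\pi_a\le1$, Lemma 3(i) bounds $\psi(\mu^\star)$ by the expected sum of $\log_2(2/\pi_a)$ over the sampled atoms. There are at most $JC$ such atoms, and each cache lies in at most $C$ of them. By Lemma 5,

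$$\psi(\mu^\star)\le C\sum_j\big(1+2\log_2\bar d_j+\beta_j\log_2e\big)+18\,\mathbb E\sum_{n,i}\operatorname{lg}|A_n\cap S_i| .$$

The last sum is always at most $H$. Also, $C\sum_j\beta_j=C|\{i:d_i\ge2\}|\le H$ by Lemma 1. Hence $\psi(\mu^\star)\le2B+20H$. ∎

*Proof of Theorem 2.* Take two points of $\mathcal M$. Cauchy–Schwarz and Lemmas 3(i) and 4 give, for every $n,i$,

$$\|z'_{ni}-z_{ni}\|_1^2\le\Big(\sum_a|\mu'_{na}-\mu_{na}|\,\|v_{ai}\|_1\Big)^2\le2D_\psi(\mu',\mu)\,(13+13+2)=56\,D_\psi(\mu',\mu).\tag{5}$$

Let $\Phi_t(\theta)=\max_{\mathcal M}\{\langle\theta,z\rangle-\lambda_t\psi(\mu)\}$. Lemma 3(ii), applied to the update, yields

$$\Phi_t(c_{1:t})\le\Phi_t(c_{1:t-1})+\langle c_t,z_t\rangle+\xi_t,\qquad \xi_t=\max_{\mathcal M}\big\{\langle c_t-\tilde c_t,z-z_t\rangle-\lambda_tD_\psi(\mu,\mu_t)\big\}.$$

With $x=\max_{n,i}\|(z-z_t)_{ni}\|_1\le2$, inequality (5) bounds the last expression in braces by $\varepsilon_tx-\lambda_tx^2/56$. Hence $0\le\xi_t\le2\varepsilon_t$ and $\lambda_t\xi_t\le14\varepsilon_t^2$. Lemma 3(iii) gives $\sum_t\xi_t\le(2+28\sqrt K)s_T$.

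Now $\Phi_1(0)=0$, and $\Phi_{t+1}\le\Phi_t$ because $\psi\ge0$ and $\lambda_t$ is nondecreasing. Telescoping and using Lemma 6,

$$R_T\le\lambda_T\psi(\mu^\star)+\sum_t\xi_t\le20\sqrt K\,s_T+30\sqrt K\,s_T.\qquad∎$$

> **Corollary 1.** In every network of Sec. 2,
> $$\frac w{120}\min\{L,\sqrt{KL}\}\le R^\star(L)\le100\,w\min\{L,\sqrt{KL}\}.$$

*Proof.* The lower bound is Theorem 1. We have $\varepsilon_t\le2w$ in mispredicted slots and $\varepsilon_t=0$ otherwise, so Theorem 2 gives $100w\sqrt{KL}$. Alternatively, store the predicted file at the predicted best cache and route it from there. This earns the maximum possible utility in each correctly predicted slot, so its regret is at most $wL$. ∎

**Discussion.** At most two blocks of $c_t-\tilde c_t$ are nonzero, so $\varepsilon_t^2\le2\|c_t-\tilde c_t\|_2^2$. Theorem 2 therefore restores (1), with $71\sqrt K$ in place of $2\sqrt{1+JC}$. Algorithm 1 needs neither $T$ nor $L$, and its regret is nonpositive under perfect predictions. Its drawback is the number of atoms, which can be exponential in the size of the network.

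## 5 Separating Link Errors from Request Errors

We now give a policy of polynomial size with separate learning rates for placement and routing. It exploits the fact that routing decisions do not compete for storage, so link predictions can be used for all possible requests at once.

For $y\in[0,1]^{S_i}$, let $\mathcal Z_i(y)=\{z:0\le z\le y,\ \sum_jz_j\le1\}$. With $0\ln0=0$, define

$$\rho_i(y,z)=\sum_{j\in S_i}\Big(z_j\ln\frac{z_j}{y_j}+y_j\Big),\qquad F_i(y;\theta,\lambda)=\max_{z\in\mathcal Z_i(y)}\{\langle\theta,z\rangle-\lambda\rho_i(y,z)\}.$$

The function $\rho_i$ is jointly convex and lies in $[0,\sum_jy_j]$. As a function of $z$, it is 1-strongly convex in the $\ell_1$ norm. For users with $d_i=1$, we replace $\lambda$ by zero and always route $z=y$.

For a full placement, put $F(y;\theta,\lambda)=\sum_{n,i}F_i((y_{nj})_{j\in S_i};\theta_{ni},\lambda)$. In this section, $\psi(y)$ denotes (3) with variables $y_{nj}$ and shifts $\tau_j$. By Lemma 3(i), $0\le\psi\le2B$ on $\mathcal Y$.

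> **Algorithm 2 (Two-rate optimistic caching).** In slot $t$:
> 1. Set $\nu_t=w\sqrt{L_{t-1}/B}$ and $\lambda_t=(\sum_{t'<t}e_{t'}^2/(CW))^{1/2}$, with $\lambda_t=0$ if $W=0$.
> 2. Choose $y_t\in\mathcal Y$ maximizing $F(y;c_{1:t-1}+\tilde c_t,\lambda_t)-\nu_t\psi(y)$.
> 3. For every $(n,i)$, choose $(z_t)_{ni}$ attaining $F_i$ at the placement $y_t$, with $\theta=(c_{1:t-1})_{ni}+\tilde w^t_{ni}$ and $\lambda=\lambda_t$.

Both optimization steps are convex programs with $O(N\sum_id_i)$ variables.

> **Theorem 3.** In every network of Sec. 2, and for every sequence, Algorithm 2 satisfies
> $$R_T\le4\Big(CW\sum_{t=1}^Te_t^2\Big)^{1/2}+102\,w\sqrt{B\,L_T}.$$

The proof needs the effect of one request to be stable in the placement, uniformly in $\lambda$.

**Lemma 7.** *Let $\theta\ge0$ and $\lambda\ge0$, and let $c$ have entries in $[0,w]$ and be supported on one block $(n,i)$. Then $\delta(y)=F(y;\theta+c,\lambda)-F(y;\theta,\lambda)$ lies in $[0,w]$, and*

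$$|\delta(y')-\delta(y)|\le7w\sqrt{D_\psi(y',y)}\qquad\text{for all }y,y'\in\mathcal Y .$$

*Proof.* The range follows from $0\le\langle c,z\rangle\le w$. Only the block $(n,i)$ matters, so we drop these indices. Dualizing the constraint $\sum_jz_j\le1$ gives

$$F_i(y;\theta,\lambda)=\min_{\alpha\ge0}\Big\{\alpha+\sum_jy_j\,\chi(\theta_j-\alpha)\Big\},\qquad\chi(u)=\max_{0\le r\le1}\{ur-\lambda r\ln r-\lambda\}.\tag{6}$$

The function $\chi$ is convex. Its left derivative $r(u)$ lies in $[0,1]$ and tends to zero as $u\to-\infty$. A minimizer in (6) is the least $\alpha\ge0$ with $\sum_jy_jr(\theta_j-\alpha)\le1$.

Let $\alpha^+$ be this minimizer for $\theta+c$. Monotonicity of $r$ gives $\alpha\le\alpha^+\le\alpha+w$. Hence $u_j=\theta_j-\alpha$ and $u_j^+=\theta_j+c_j-\alpha^+$ differ by at most $w$. With $\bar r_j=\max\{r(u_j),r(u_j^+)\}$, we obtain

$$|\chi(u_j^+)-\chi(u_j)|\le w\bar r_j,\qquad\sum_j(y_j+\tau_j)\bar r_j^{\,2}\le3 .$$

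Apply this at each point $y(x)=y+x\Delta$, where $\Delta=y'-y$ and $x\in[0,1]$. Along this segment, (6) is a minimum of affine functions with $\alpha$ in a bounded range. It is therefore Lipschitz, and its derivative is $\sum_j\Delta_j\chi(u_j)$ almost everywhere. By Cauchy–Schwarz,

$$\Big|\frac{d}{dx}\delta(y(x))\Big|\le\sqrt3\,w\Big(\sum_j\frac{\Delta_j^2}{y_j(x)+\tau_j}\Big)^{1/2}\le\sqrt3\,w\Big(\frac{2D_\psi(y',y)}{\min\{x,1-x\}}\Big)^{1/2}.$$

The last step uses $y_j(x)+\tau_j\ge\min\{x,1-x\}(y_j+y'_j+\tau_j)$ and Lemma 3(i). Integrating over $x$ gives the constant $4\sqrt3<7$. ∎

*Proof of Theorem 3.* Let

$$\Phi_t(\theta)=\max_{y\in\mathcal Y}\{F(y;\theta,\lambda_t)-\nu_t\psi(y)\}.$$

Let $\delta_t$ and $\tilde\delta_t$ be the functions of Lemma 7 for $c_t$ and $\tilde c_t$, with $\theta=c_{1:t-1}$ and $\lambda=\lambda_t$.

*Placement.* By (6), $F$ is concave in $y$. Lemma 3(ii) gives

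$$\Phi_t(c_{1:t})\le\Phi_t(c_{1:t-1})+\delta_t(y_t)+\xi_t,$$

where

$$\xi_t=\max_{y\in\mathcal Y}\big\{(\delta_t-\tilde\delta_t)(y)-(\delta_t-\tilde\delta_t)(y_t)-\nu_tD_\psi(y,y_t)\big\}.$$

In a correctly predicted slot, $\xi_t=0$. In other slots, Lemma 7 gives $\xi_t\le2w$ and $\nu_t\xi_t\le49w^2$. Apply Lemma 3(iii) with errors equal to $w$ in mispredicted slots and zero elsewhere. It yields $\sum_t\xi_t\le100w\sqrt{BL_T}$.

*Routing.* If $d_{i_t}=1$, then $\delta_t(y_t)=\langle c_t,z_t\rangle$. Otherwise, restrict all vectors to the requested block. Optimality in step 3 and strong convexity of $\rho_{i_t}$ give

$$\delta_t(y_t)\le\langle c_t,z_t\rangle+\xi'_t,\qquad \xi'_t=\max_{z\in\mathcal Z_{i_t}(y_t)}\Big\{\langle c_t-\tilde w^t,z-z_t\rangle-\frac{\lambda_t}2\|z-z_t\|_1^2\Big\}.$$

Thus $\xi'_t\le2e_t$ and $\lambda_t\xi'_t\le e_t^2/2$. Set $\xi'_t=0$ when $d_{i_t}=1$, and put $\bar e=(\sum_te_t^2)^{1/2}$. If $W>0$, Lemma 3(iii) gives $\sum_t\xi'_t\le(2+\sqrt{CW})\,\bar e\le3\sqrt{CW}\,\bar e$. If $W=0$, all $\xi'_t$ vanish.

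*Summation.* We have $\Phi_1(0)=0$ and $\Phi_{t+1}\le\Phi_t$. At any benchmark, the routing regularizers sum to at most $CW$, and $\psi\le2B$. Therefore

$$R_T\le\lambda_TCW+2\nu_TB+\sum_t(\xi_t+\xi'_t),$$

which proves the theorem. ∎

**Discussion.** Since $\sum_te_t^2\le w^2L_T$, Algorithm 2 has regret $O(w\sqrt{(CW+B)L_T})$. By Lemma 1, for $L\ge K$ this is within $O(\sqrt{\log2d})$ of $R^\star(L)$. It is within a constant factor when all users have the same degree.

In the equal-degree case with $d\ge2$, construction (a) shows that the first term of Theorem 3 is tight for $L\ge CW$. Construction (c) has exact link predictions, and shows that the second term is tight up to $O(\sqrt{\log2d})$ for $L\ge JC$.

As $B\le JC\log_2(2d)$, a user-independent bound returns whenever $\sum_te_t^2=O(w^2L_TJ/W)$. In a network with many users, this asks that link errors be much smaller or rarer than request errors.

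Table 1 summarizes the comparison. Its second row uses the valid estimates $\operatorname{diam}(\mathcal X)^2\le2C(J+Id)$ and $\|c_t-\tilde c_t\|_2^2\le2dw^2$.

**Table 1.** Regret for $I$ users of degree $d\ge2$. The rows for committed routing assume $L\ge K$.

| Result | Link utilities | Regret |
|---|---|---|
| [3], [4] (no predictions) | known before routing | $O(w\sqrt{dJCT})$ |
| [1], with a valid diameter | revealed after routing | $O(w\sqrt{CId^2L})$ |
| Theorem 1, any policy | revealed after routing | $\Omega(w\sqrt{C(Id+J\log d)L})$ |
| Theorems 2 and 3 | revealed after routing | $O(w\sqrt{C(Id+J\log d)L})$ |

## 6 Comparison of Two Networks

The routing entropy cannot be replaced by a function of the degrees. Let $J=2^p$ and consider two networks with users of degrees $2,4,\dots,2^p$.

- In the first, every subset of $2^k$ caches is the neighbourhood of equally many users.
- In the second, every dyadic interval of $2^k$ caches is the neighbourhood of equally many users.

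Choose the multiplicities so that all $W_k$, in both networks, equal the same number $V\ge J\log_2(2J)$. The two networks then have identical user degrees and identical cache degrees, and $B\le CV$.

In the second network, let each dyadic pair of caches store its own $C$ files on both members. Every user sees $Cd_i/2$ files twice, so $H\ge CpV/2$.

In the first network, consider a file stored on a fraction $q>0$ of the caches. A random user of degree $2^k$ sees a hypergeometric number $X$ of replicas, with mean $x_k=q2^k$. Using $\operatorname{lg}X\le X(X-1)/2$ and Jensen's inequality,

$$\mathbb E\operatorname{lg}X\le\min\{x_k^2/2,\ \log_2(1+x_k)\}.$$

There are $V/2^k=Vq/x_k$ such users. The file thus contributes at most

$$Vq\sum_k\min\Big\{\frac{x_k}2,\ \frac{\log_2(1+x_k)}{x_k}\Big\}=O(Vq),$$

because the $x_k$ form a geometric sequence. The fractions $q$ sum to at most $C$, so $H=O(CV)$.

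By Corollary 1, for large $L$ the minimax regrets of the two networks differ by a factor $\Theta(\sqrt{\log J})$.

## 7 Conclusions

When routes are committed before link utilities are observed, the network has to learn a routing table as well as a placement. For equal capacities, coded files and a sufficiently large library, we determined the resulting regret on every bipartite network up to absolute constants. It can grow polynomially with the number of users, even under perfect recommendations. Accurate link predictions remove this dependence. We have not optimized the constants, and we leave open whether a polynomial-time policy attains the optimal order on every network.
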